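# A Mutual Information Lower Bound for Edge Deletion and Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deleting an edge from a graphical model separates a variable from a clone of itself. Choi and Darwiche use the mutual information between the two as a heuristic score for deciding which edges to recover. We ask whether these scores certify anything, and whether they add up. For attractive models and for bipartite real stable models, we show that the log partition function exceeds its edge-corrected approximation by at least the *sum of all the scores*. This holds for every set of deleted edges and at every fixed point. It strengthens the Bethe lower bounds of Ruozzi, of Schrijver and Gurvits, and of Straszak and Vishnoi, and it gives edge recovery a guaranteed gain. Neither the coefficient nor the order of the bound can be improved in general. For attractive pairwise binary models with arbitrary fields, however, we show that even the square roots of the scores add up, within a universal constant.

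*Key words:* belief propagation, edge deletion, mutual information, partition function, Bethe free energy, log-supermodularity, permanents

## 1 Introduction

Choi and Darwiche (2006, 2008, ms.) describe iterative belief propagation (IBP) as exact inference in a network from which edges have been deleted. Each deletion replaces one occurrence of a variable $U$ by a clone $\hat U$, and their algorithm ED-BP tunes auxiliary parameters until the two agree. The result is an estimate $Z_D$ of the partition function $Z$, where $D$ is the set of deleted edges. When the simplified network is a tree, $Z_D$ is the Bethe approximation. To improve the estimate, they compute the mutual information $MI_e$ between variable and clone for each $e\in D$, and recover the edges with the highest scores.

The formal support for this score concerns a single deleted edge of score zero, in which case $Z_D=Z$. This leaves a natural question. *When many edges are deleted, what do positive scores say about the error?* One might expect them to say little. The cycles closed by different edges overlap, and recovering one edge changes the scores of the others.

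We show that the scores can nevertheless be added:

$$\log Z\;\ge\;\log Z_D+\sum_{e\in D}MI_e .$$

This holds in the two main classes where the Bethe approximation is known to be a lower bound. One consists of the attractive, or log-supermodular, models (Ruozzi, 2012). The other consists of the bipartite real stable models, which include permanents (Gurvits, 2011; Straszak and Vishnoi, 2017). The cycles may overlap arbitrarily, and no assumption is made on interaction strength or on the stability of the fixed point. Once the edges have been ranked, the improvement needs no further inference.

### 1.1 Overview

Section 2 recalls edge deletion. Section 3 states the bound, applies it to edge recovery and to permanents, and shows that its order is optimal. Section 4 gives a bound of larger order for pairwise binary models. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

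## 2 Deleting and Scoring Edges

A network $N$ has finitely many variables, each with a finite, totally ordered set of states, and nonnegative factors $\psi_a$. Its partition function is $Z=\sum_{\mathbf x}\prod_a\psi_a(\mathbf x_a)$. For a Bayesian network, this is the probability of evidence. An *edge* joins a factor to one of its variables. Logarithms are natural, and $H$ denotes entropy.

**Definition 1 (Edge Deletion)** *To delete the edge $e$ between a variable $U_e$ and a factor, replace $U_e$ in that factor by a new variable $\hat U_e$ with the same states, and introduce two positive factors $SE_e(U_e)$ and $PM_e(\hat U_e)$, called edge parameters.*

Different deleted edges may share the variable $U_e$, but each has its own clone. Let $N'$ be the result of deleting a set $D$ of edges. We write $Z'>0$ for its partition function, $Pr'$ for its distribution, and $E'$ for expectation under $Pr'$.

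**Condition 1 (ED-BP)** *Let $z_e=\sum_u SE_e(u)PM_e(u)$ and $b_e(u)=SE_e(u)PM_e(u)/z_e$. The edge parameters are a fixed point if, for all $e\in D$ and all states $u$,*

$$Pr'(U_e=u)=Pr'(\hat U_e=u)=b_e(u).$$

The edge-corrected partition function and the score of an edge are

$$Z_D=Z'\Big/\prod_{e\in D}z_e,\qquad MI_e=\sum_{u,v}Pr'(U_e{=}u,\hat U_e{=}v)\log\frac{Pr'(U_e{=}u,\hat U_e{=}v)}{b_e(u)\,b_e(v)} .$$

When $N'$ is a tree, these fixed points are those of IBP, and $Z_D$ is the corresponding Bethe approximation $Z_\beta$ (Choi and Darwiche, 2008).

We return from $N'$ to $N$ by equating each clone with its variable and dividing out the edge parameters. Hence

$$\frac{Z}{Z_D}=E'\Big[\prod_{e\in D}\Delta_e(U_e,\hat U_e)\Big],\qquad \Delta_e(u,v)=\frac{\mathbf 1[u=v]}{b_e(u)}. \tag{1}$$

### 2.1 An Example

Suppose a single edge is deleted and its variable is binary. Equation 1 then reads $Z/Z_D=1+\rho$, where $\rho$ is the correlation coefficient of $U$ and $\hat U$. In the four-node example of Choi and Darwiche (ms.), $Z=0.38$ and $Z_D\approx0.3633$, so $\rho\approx0.046$. The error $\log(Z/Z_D)$ is about $0.045$, and the score is about $\rho^2/2\approx0.001$.

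This raises two issues. First, a lower bound needs a sign condition, since $\rho<0$ gives $Z<Z_D$. Second, the error here is of the order of $\sqrt{MI}$, so one may hope to add up more than the scores themselves. Sections 3.3 and 4 take up this hope.

## 3 Edge Deletion and Mutual Information

A nonnegative matrix is $TP_2$ if all its $2\times2$ minors are nonnegative. Nonnegative diagonal matrices and positive matrices of rank one are $TP_2$, and the property survives positive scaling of rows and columns. Our sign condition asks that each variable stay positively dependent on its clone when the other pairs are tied together.

**Condition 2 (Concordance)** *A nonnegative function $w$ of the variables of $N'$ is concordant if, for every $e\in D$ and all $TP_2$ matrices $\Lambda_f$ with $f\in D\setminus\{e\}$, the matrix*

$$B(u,v)=\sum_{U_e=u,\ \hat U_e=v} w\prod_{f\ne e}\Lambda_f(U_f,\hat U_f)$$

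*is $TP_2$. The network $N'$ is concordant if $Pr'$ is.*

This condition does not depend on the edge parameters.

A network is *attractive* if each factor is log-supermodular, meaning that $\psi(\mathbf x)\psi(\mathbf y)\le\psi(\mathbf x\wedge\mathbf y)\psi(\mathbf x\vee\mathbf y)$.

A real polynomial is *stable* if it does not vanish when all its arguments lie in the open upper half-plane. A network with $0/1$ variables is *bipartite stable* if:

- its factors are divided into left and right ones;
- each variable occurs in exactly one factor of each kind;
- each generating polynomial $\sum_{\mathbf x}\psi_a(\mathbf x)\mathbf s^{\mathbf x}$ is stable.

In such a network we delete at most one of the two edges of each variable.

**Proposition 1** *If $N$ is attractive or bipartite stable, then $N'$ is concordant.*

We can now state the main result.

**Theorem 1** *Let $N'$ be concordant, with edge parameters satisfying Condition 1. Then*

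$$\log Z\;\ge\;\log Z_D+\sum_{e\in D}MI_e .$$

The proof does not follow the scores as edges are recovered. It starts from Equation 1, where Jensen's inequality is of no use because $\Delta_e$ vanishes off the diagonal. We show that each hard constraint $\Delta_e$ can be replaced, without increasing the expectation, by a rescaled copy of the likelihood ratio $Pr'(u,v)/(b_e(u)b_e(v))$. Jensen's inequality then applies, and the expected logarithm of this ratio is the score.

### 3.1 What Edge Recovery Gains

The same argument applies when only some of the edges are recovered.

**Theorem 2** *In the setting of Theorem 1, suppose that all factors are strictly positive, and let $R\subseteq D$. The network in which the edges of $R$ have been recovered has a fixed point with*

$$\log Z_D+\sum_{e\in R}MI_e\;\le\;\log Z_{D\setminus R}\;\le\;\log Z,$$

*where the scores are those computed before recovery.*

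Among sets $R$ of a given size, this guarantee is maximized by the static ranking ER+S of Choi and Darwiche. The theorem asserts that such a fixed point exists. It does not assert that the ED-BP iteration finds it.

### 3.2 Permanents

Let $I(p,\rho)$ be the mutual information of two $0/1$ variables with common mean $p$ and correlation $\rho$.

**Corollary 1** *Let $A$ be a nonnegative square matrix. Let $\gamma$ be doubly stochastic, with entries less than one and support contained in that of $A$. View the support of $\gamma$ as a bipartite graph $G$, and let $T$ be a maximal spanning forest of $G$. For $e\in G\setminus T$, let $C_e$ be the cycle in $T+e$. Then*

$$\operatorname{per}A\;\ge\;\prod_{g\in G}\Big(\frac{A_g}{\gamma_g}\Big)^{\gamma_g}(1-\gamma_g)^{1-\gamma_g}\cdot\exp\sum_{e\in G\setminus T}I\Big(\gamma_e,\prod_{g\in C_e}\frac{\gamma_g}{1-\gamma_g}\Big).$$

Without the exponential factor, this is the inequality of Schrijver (1998) in the form given by Gurvits (2011).

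For example, let $A$ be the $0/1$ matrix of $m$ disjoint even cycles, and let $\gamma=A/2$. The product equals $1$ and each score is $\log 2$, so the bound gives the exact value $2^m$. This includes disjoint $4$-cycles, the worst case for the Bethe permanent (Anari and Rezaei, 2019).

### 3.3 Can the Scores Count for More?

The coefficient of the scores in Theorem 1 cannot be increased. The last example shows this for stable models. For attractive models, take a cycle of equality constraints on $q$ states and delete one edge, with uniform parameters. The score and the error are then both $\log q$.

Section 2.1 suggests that *small* scores could count for much more. In general they cannot.

**Theorem 3** *There is a constant $C$ with the following property. For every sufficiently small $I>0$, some attractive binary network has a tree approximation, satisfying Condition 1, in which $D\neq\emptyset$, every deleted edge has score $I$, and*

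$$\log Z-\log Z_D\le C\sum_{e\in D}MI_e .$$

Thus, if $\log Z\ge\log Z_D+\sum_e\varphi(MI_e)$ holds for all attractive networks, then $\varphi(I)\le CI$ for small $I$.

## 4 Edge Deletion in Pairwise Models

The networks of Theorem 3 use a factor with many arguments. With pairwise factors the answer changes.

Consider a network with $0/1$ variables on the nodes of a simple graph, and strictly positive node and edge potentials. Assume that it is attractive, so that each edge $g$ of the graph has

$$K_g=\log\frac{\psi_g(0,0)\psi_g(1,1)}{\psi_g(0,1)\psi_g(1,0)}\ge0 .$$

The node potentials are arbitrary. Fix any IBP fixed point, with node beliefs $b_i$, edge beliefs $b_g$ and Bethe approximation $Z_\beta$. Let $t_g\in[0,1)$ be the correlation coefficient of $b_g$. For a cycle $C$, put

$$\rho(C)=\prod_{g\in C}t_g,\qquad K(C)=\min_{g\in C}K_g .$$

Call a sequence of cycles *progressive* if each contains an edge that lies in none of the earlier ones. The fundamental cycles of a spanning tree are progressive in any order.

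**Theorem 4** *For every progressive sequence of cycles $C_1,\dots,C_k$,*

$$\text{(a)}\quad\log\frac{Z}{Z_\beta}\ge\sum_{m=1}^k \exp(-K(C_m))\,\rho(C_m),\qquad\qquad \text{(b)}\quad\frac{Z}{Z_\beta}\ge\prod_{m=1}^k\big(1+\rho(C_m)\big)^{1/6}.$$

To delete an edge of the graph, we clone one of its endpoints in its potential.

**Corollary 2** *If $D$ is the complement of a spanning tree in such a network, then*

$$\log Z\ge\log Z_\beta+\frac19\sum_{e\in D}\sqrt{MI_e}.$$

Choi and Darwiche (2008) also propose multiplying the exact single-edge corrections together, which corresponds to the exponent $1$ in part (b). That estimate need not be a lower bound.

**Proposition 2** *The exponent $1/6$ in Theorem 4 cannot be replaced by any number greater than $1/2$, even for fundamental cycles.*

We have not determined the best exponent between these two values.

### 4.1 An Example

Take a fixed rectangular grid with fixed node potentials, and let $K_g=K$ on all edges. The unit squares, read row by row, are progressive. As $K\to0$, the loop series (Chertkov and Chernyak, 2006) gives

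$$\log(Z/Z_\beta)=\sum_{\text{squares }C}\rho(C)+O(K^6),$$

where the sum has order $K^4$. Part (a) therefore recovers a fraction $1-O(K)$ of the entire Bethe error, while remaining a valid bound for every $K$.

## 5 Related Work

*Attractive models.* Sudderth et al. (2007) proved $Z\ge Z_\beta$ for pairwise binary models whose beliefs are all biased toward the same state, by showing that the loop series then has nonnegative terms. We use their argument, in the moment form of Watanabe and Fukumizu (2009), for one step of Theorem 4(b). With arbitrary fields the terms have both signs, so truncating the series does not give a bound. Ruozzi (2012) proved $Z\ge Z_\beta$ for all binary log-supermodular models using graph covers, and later treated continuous variables (Ruozzi, 2017). Weller and Jebara (2014) showed that clamping a variable can only improve the bound in the pairwise binary case. Theorems 1 and 4 add explicit terms for overlapping cycles, all computed from one fixed point.

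*Stable models and permanents.* Our proof of Theorem 1 is closest to the arguments of Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2017), which replace equality constraints one at a time by matrices of rank one. Concordance is a stronger form of the iterated positive correlation condition of the latter paper. The new step is to replace each constraint by a matrix that retains the dependence between variable and clone. Chertkov et al. (2018) showed that, under a stability hypothesis, Bethe estimates do not decrease as edges are contracted. Theorem 2 supplies an explicit increase.

For matchings, Csikvári (2016) obtained a gain from short cycles in vertex-transitive bipartite graphs. Anari (2026) improves the Bethe permanent by clustering disjoint pairs of rows, and Narang and Perkins (2026) study structural corrections to it. Corollary 1 requires neither symmetry nor disjointness, but we do not claim that it improves the worst-case approximation ratio.

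*Correlation inequalities.* Lemma 4 below combines two classical devices: duplicated variables (Ginibre, 1970) and the random-cluster expansion (Fortuin and Kasteleyn, 1972).

## 6 Conclusion

The mutual information between a variable and its clone was introduced to rank edges. In attractive and bipartite stable networks, it is also an amount that can safely be added to the log partition function estimate, for all deleted edges at once. This is the most that small scores can guarantee in general attractive networks, up to a constant factor. In attractive pairwise binary networks they guarantee a constant multiple of their square roots. All of these results are one-sided: large scores certify an error, but we make no claim that small scores certify accuracy.

## APPENDIX

We use the following known facts.

**(F1)** On a product of finite chains, products of log-supermodular functions are log-supermodular, and summing out variables preserves the property (Karlin and Rinott, 1980).

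**(F2)** Under a log-supermodular distribution, two nondecreasing functions have nonnegative covariance (Fortuin et al., 1971).

**(F3)** A nonzero real polynomial $a+bs+ct+dst$ is stable if and only if $bc\ge ad$ (Brändén, 2007). If a real linear operator $T$ on multiaffine polynomials in $\mathbf x$ has a stable symbol $T[\prod_i(x_i+s_i)]$, then it maps stable polynomials to stable polynomials or zero (Borcea and Brändén, 2009).

**(F4)** For a nonzero function $w\ge0$ on a finite set, $\log\sum w=\max_P\{E_P\log w+H(P)\}$, where $P$ ranges over distributions on the support of $w$. By the minimax theorem, for any linear space $\mathcal L$ of real functions,

$$\inf_{\phi\in\mathcal L}\log\sum w\exp\phi=\max\big\{E_P\log w+H(P):\ E_P\phi=0\text{ for all }\phi\in\mathcal L\big\},$$

where an empty maximum is $-\infty$.

## A Proofs for Section 3

**Proof of Proposition 1** A $TP_2$ matrix is a log-supermodular function of two variables, so the attractive case follows from (F1).

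In the stable case, let $p(\mathbf x)$ and $q(\mathbf y)$ be the products of the left and of the right generating polynomials. Since $q$ is real, it also has no zero with all arguments in the open lower half-plane. Hence

$$p(\mathbf x)\,q(1/\mathbf y)\prod_g y_g$$

is stable. In this polynomial, $x_g^uy_g^{1-v}$ records that variable $g$ has value $u$ in its left factor and $v$ in its right factor.

Tying these two values by a nonzero matrix $\Lambda$ and summing them out applies the operator $x_g^uy_g^{1-v}\mapsto\Lambda(u,v)$. Its symbol is

$$\Lambda(1,0)+\Lambda(0,0)s+\Lambda(1,1)t+\Lambda(0,1)st,$$

times stable linear factors for the other indeterminates. By (F3), the operator preserves stability, or gives zero, when $\Lambda$ is $TP_2$.

Apply this operator with the identity matrix for each uncloned variable, and with $\Lambda_f$ for each deleted edge $f\ne e$. Edge parameters and transposition do not affect the $TP_2$ property. Up to these operations on $B$, what remains is $\sum_{u,v}B(u,v)x^uy^{1-v}$. This is stable or zero, so $\det B\ge0$ by (F3). □

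A *coupling of $b$* is a distribution on pairs of states with both marginals equal to $b$.

**Lemma 1** *Let $b$ be a positive distribution, $Q$ a coupling of $b$, $B$ a $TP_2$ matrix, and $\eta>0$. There are real functions $\alpha,\beta$ of $b$-mean zero such that the matrix*

$$\Lambda(u,v)=\frac{Q(u,v)}{b(u)b(v)}\exp\big(\alpha(u)+\beta(v)\big)$$

*satisfies $\sum_{u,v}B(u,v)\Lambda(u,v)\le\sum_uB(u,u)/b(u)+\eta$.*

**Proof** Put $w(u,v)=B(u,v)Q(u,v)/(b(u)b(v))$, which we may assume is not identically zero. By (F4), it suffices to show that

$$E_P\log w+H(P)\le\log\sum_uB(u,u)/b(u)$$

for every coupling $P$ of $b$ supported where $w>0$. The left side equals $E_P\log B-KL(P,Q)+2H(b)$, so it is at most $E_P\log B+2H(b)$.

Identify the states with integers. Among the couplings supported where $B>0$ that maximize $E\log B$, choose one that maximizes $E[uv]$. Suppose it gives mass to $(u,v')$ and $(u',v)$ with $u<u'$ and $v<v'$. Since

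$$B(u,v)B(u',v')\ge B(u,v')B(u',v)>0,$$

we can move equal mass from these two pairs to $(u,v)$ and $(u',v')$. This does not decrease the first objective and increases the second, a contradiction.

The support is therefore a chain. As the two marginals are equal, the coupling is diagonal. Consequently

$$E_P\log B+2H(b)\le\sum_ub(u)\log\frac{B(u,u)}{b(u)^2}\le\log\sum_u\frac{B(u,u)}{b(u)},$$

by Jensen's inequality. □

**Lemma 2** *Let $w$ be concordant, and let $R\subseteq D$. Let $Q$ be a distribution on the variables of $N'$ whose marginal $Q_e$ on $(U_e,\hat U_e)$ is a $TP_2$ coupling of $b_e$, for each $e\in R$. Then*

$$\log\sum w\prod_{e\in R}\Delta_e\;\ge\;E_Q\log w+H(Q)+\sum_{e\in R}MI(Q_e).$$

**Proof** Replace the matrices $\Delta_e$ one at a time. When we reach edge $e$, each other pair carries a $TP_2$ matrix: $\Delta_f$, an earlier replacement, or the all-ones matrix if $f\notin R$. By concordance, the current sum is $\sum_{u,v}B(u,v)\Delta_e(u,v)$ for a $TP_2$ matrix $B$.

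Lemma 1, applied to $Q_e$, gives a replacement $\Lambda_e$ that increases the sum by at most $\eta$. It is $TP_2$ because it is a scaling of $Q_e$, and it satisfies $E_Q\log\Lambda_e=MI(Q_e)$.

After the last replacement, the first part of (F4) gives

$$\log\Big(\sum w\prod_{e\in R}\Delta_e+|R|\eta\Big)\ge\log\sum w\prod_{e\in R}\Lambda_e\ge E_Q\log w+H(Q)+\sum_{e\in R}MI(Q_e).$$

The right side does not depend on $\eta$, so we let $\eta\to0$. □

**Proof of Theorem 1** Taking all $\Lambda_f$ to be all-ones matrices in Condition 2 shows that the marginal of $Pr'$ on each pair $(U_e,\hat U_e)$ is $TP_2$. Apply Lemma 2 with $w=Q=Pr'$ and $R=D$, and use Equation 1. □

**Proof of Theorem 2** Let $S=D\setminus R$. Let $W>0$ be the product of the factors after the edges of $S$ are deleted, omitting edge parameters. Call a distribution $P$ on its variables *balanced* if $U_e$ and $\hat U_e$ have a common marginal $p_e$ for each $e\in S$. For balanced $P$, put

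$$\Gamma(P)=E_P\log W+H(P)-\sum_{e\in S}H(p_e).$$

*The maximum of $\Gamma$ is large.* Let $\mathcal L$ be spanned by the functions of a single $U_e$ or $\hat U_e$, with $e\in S$, that have $b_e$-mean zero. For $\phi\in\mathcal L$, the function $Pr'\cdot\exp\phi$ is concordant and $E'\phi=0$. Lemma 2 with $Q=Pr'$ gives

$$\sum W\exp(\phi)\prod_{e\in S}\frac{SE_e\,PM_e}{z_e}=Z_D\,E'\Big[\exp(\phi)\prod_{e\in R}\Delta_e\Big]\ge Z_D\exp\sum_{e\in R}MI_e .$$

If $U_e$ and $\hat U_e$ both have marginal $b_e$, the expectation of $\log(SE_ePM_e/z_e)$ is $-H(b_e)$. So (F4) yields a balanced $P$ with $\Gamma(P)\ge\log Z_D+\sum_{e\in R}MI_e$.

*A maximizer has full support.* We use the standard boundary argument (compare Yedidia et al., 2005). Let $P$ maximize $\Gamma$. Suppose a variable with $d\ge1$ clones has a state $s$ of probability zero.

Let $P_0,\dots,P_d$ be the images of $P$ under resetting one of the $d+1$ copies to $s$. These distributions and $P$ have pairwise disjoint supports. The mixture $(1-(d+1)\varepsilon)P+\varepsilon\sum_jP_j$ is balanced, and it changes $\Gamma$ by

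$$(d+1)\,\varepsilon\log(1/\varepsilon)-d\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$

This is positive for small $\varepsilon$, a contradiction. So every $p_e$ is positive.

If $P$ itself had a zero, mixing in the uniform distribution with weight $\varepsilon$ would increase $H(P)$ by order $\varepsilon\log(1/\varepsilon)$ and change the other terms by $O(\varepsilon)$. Hence $P>0$.

*A maximizer is a fixed point.* Introduce Lagrange multipliers $\lambda_e(u)$ for the balance constraints. Stationarity gives

$$P=\frac1c\,W\prod_{e\in S}p_e(U_e)\exp\big(\lambda_e(U_e)-\lambda_e(\hat U_e)\big)$$

for some $c>0$. The parameters $SE_e=p_e\exp\lambda_e$ and $PM_e=\exp(-\lambda_e)$ satisfy Condition 1 with $z_e=1$. Substitution gives $\Gamma(P)=\log c=\log Z_S$, which proves the first inequality.

The recovered network is concordant, because identity matrices are $TP_2$. The second inequality therefore follows from Theorem 1. □

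**Proof of Corollary 1** We may set the entries of $A$ outside $G$ to zero. Give each $g\in G$ a $0/1$ variable $X_g$, and let $b_g=(1-\gamma_g,\gamma_g)$. For each row or column $v$, let $f_v$ be the distribution on its variables that sets exactly one of them to $1$, choosing $X_g$ with probability $\gamma_g$.

For each $e\notin T$, clone $X_e$ in its column factor. Then

$$Q=\prod_vf_v\Big/\prod_{g\in T}b_g(X_g)$$

is a distribution that factorizes over a forest and has the $f_v$ as marginals.

The variables along $C_e$ form a Markov chain from $X_e$ to its clone. Consecutive variables $X_g,X_{g'}$ have correlation

$$-\sqrt{\frac{\gamma_g\gamma_{g'}}{(1-\gamma_g)(1-\gamma_{g'})}}.$$

Correlations multiply along a binary Markov chain, and $C_e$ has even length. So $Q_e$ has correlation $\prod_{g\in C_e}\gamma_g/(1-\gamma_g)>0$, and it is $TP_2$.

Let $r_g=A_g/(\gamma_g(1-\gamma_g))$ and $w=Q\prod_gr_g^{X_g}$. Absorb the single-variable factors into the rows. Every generating polynomial is then a linear form with positive coefficients, so $w$ is concordant by Proposition 1. Finally,

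$$\sum w\prod_{e\notin T}\Delta_e=\frac{\operatorname{per}A}{\prod_g(1-\gamma_g)},\qquad E_Q\log w+H(Q)=\sum_g\gamma_g\log r_g .$$

Lemma 2 gives the result. □

**Proof of Theorem 3** Take variables $\sigma_1,\dots,\sigma_k,\tau_1,\dots,\tau_k\in\{-1,1\}$. Include an equality factor for each pair $(\sigma_j,\tau_j)$, and one further factor $\exp f$, where

$$f=a\tanh\frac{S}{\sqrt k}+\frac{M^2}{16k},\qquad S=\sum_j\sigma_j\tau_j,\qquad M=\sum_j(\sigma_j+\tau_j),\qquad 0\le a\le\tfrac18 .$$

*The network is attractive.* It suffices to check that the mixed second difference of $f$ in any two variables is nonnegative. The second term of $f$ contributes $1/(2k)$. For variables in different pairs, the first term contributes at least $-4a/k\ge-1/(2k)$, since $|\tanh''|\le1$. For variables in the same pair, its contribution is nonnegative, since $\tanh$ is increasing.

*The error is bounded.* Delete the edge between each $\sigma_j$ and its equality factor. The result is a tree in which the clone of $\sigma_j$ equals $\tau_j$. Uniform parameters are a fixed point, by symmetry under a global change of sign. With $E$ denoting expectation over independent uniform signs, Equation 1 becomes

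$$Z/Z_D=E\exp f(\sigma,\sigma)\,\big/\,E\exp f(\sigma,\tau).$$

The denominator is at least $1$ by Jensen's inequality. If $Y$ is a sum of $n$ independent signs and $G$ is an independent standard normal variable, then

$$E\exp\frac{Y^2}{4n}=E\exp\frac{GY}{\sqrt{2n}}\le E\exp\frac{G^2}{4}=\sqrt2. \tag{2}$$

So the numerator is at most $\sqrt2\exp(1/8)<2$, and the error is less than $\log2$.

*The scores do not vanish in total.* Under independent signs, $(S/\sqrt k,\,M/\sqrt{2k})$ converges in law to a pair of independent standard normal variables. Equation 2 with $n=2k$ bounds $\exp f$ in $L^2$, and $S/\sqrt k$ is bounded in every $L^p$ with $p<\infty$. Expectations therefore converge, and the common correlation $\rho=E'[S]/k$ satisfies

$$\sqrt k\,\rho\to m(a)=\frac{E[G\exp(a\tanh G)]}{E[\exp(a\tanh G)]}.$$

Hence the common score $I_k(a)$ satisfies $kI_k(a)\to m(a)^2/2$. Note that $m(0)=0$ and $m(1/8)>0$.

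Put $c=m(1/8)^2/4$ and $k=\lceil c/I\rceil$. For small $I$ we have $I_k(0)<I<I_k(1/8)$, so by continuity $I_k(a)=I$ for some $a$. The scores then sum to at least $c$, and $C=(\log2)/c$ suffices. □

## B Proofs for Section 4

Let $p_i=b_i(1)$, $v_i=p_i(1-p_i)$ and $\xi_i=(x_i-p_i)/\sqrt{v_i}$. For an edge $g=\{i,j\}$, the belief $b_g$ has log odds ratio $K_g$, and

$$\frac{b_g}{b_ib_j}=1+t_g\xi_i\xi_j,\qquad \det b_g=t_g\sqrt{v_iv_j}=\big(1-\exp(-K_g)\big)\,b_g(0,0)\,b_g(1,1). \tag{3}$$

For a subset $F$ of the edge set $\mathcal E$, put

$$w_F(\mathbf x)=\prod_ib_i(x_i)\prod_{\{i,j\}\in F}(1+t_{ij}\xi_i\xi_j).$$

The reparametrization identity for IBP states that $Z/Z_\beta=\sum_{\mathbf x}w_{\mathcal E}(\mathbf x)$ (Wainwright et al., 2003; Sudderth et al., 2007). Conversely, positive and locally consistent beliefs are an IBP fixed point of the network $w_{\mathcal E}$ that they define.

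We bound this sum from below in two ways. The first holds the node marginals fixed:

$$\Phi(F)=\min_{h}\ \log\sum_{\mathbf x}w_F(\mathbf x)\exp\sum_ih_i\xi_i .$$

The minimum is attained because $w_F>0$. At a minimizer, the distribution proportional to the summand has node marginals $b_i$.

The second lets the marginals move upward. Let $\mathcal U$ consist of the products $u=\prod_iu_i(x_i)$ in which each $u_i$ is nonnegative, nondecreasing and of $b_i$-mean at least one. By (F2), $\mathcal U$ is closed under multiplication. Put

$$\Psi(F)=\inf_{u\in\mathcal U}\ \sum_{\mathbf x}w_F(\mathbf x)u(\mathbf x).$$

We have $\Phi(\emptyset)=0$, $\ \Phi(\mathcal E)\le\log(Z/Z_\beta)$ and $\Psi(\mathcal E)\le Z/Z_\beta$.

**Lemma 3** *For every edge $e\notin F$, $\ \Psi(F+e)\ge\Psi(F)$.*

**Proof** Let $e=\{i,j\}$ and $u\in\mathcal U$. Let $m_i,m_j$ be the means of $\xi_i,\xi_j$ under the distribution proportional to $w_Fu$. By (F2),

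$$\sum w_{F+e}\,u\ge(1+t_em_im_j)\sum w_F\,u .$$

If $m_im_j\ge0$, this is at least $\Psi(F)$.

Otherwise, say $m_i>0>m_j$. Then $m_im_j\ge\xi_i(1)m_j$, so the right side is at least $\sum w_F\,u\,u'$, where $u'=1+t_e\xi_i(1)\xi_j$. By Equation 3, $u'\in\mathcal U$. The sum is therefore at least $\Psi(F)$ again. □

**Lemma 4** *Let $\nu$ be the product of the potentials of a positive, attractive, pairwise binary network. Let $L$ be a path with distinct endpoints $i$ and $j$, and let $B(u,v)=\nu(x_i=u,x_j=v)$. Then*

$$\det B\ge\nu(\mathbf x_L\equiv0)\,\nu(\mathbf x_L\equiv1)\prod_{g\in L}\big(1-\exp(-K_g)\big).$$

**Proof** With $\mathbf s=\mathbf x-\mathbf x'$, we have

$$2\det B=\sum_{\mathbf x,\mathbf x'}\nu(\mathbf x)\nu(\mathbf x')\,s_is_j.$$

Fix the set $V$ on which $\mathbf x$ and $\mathbf x'$ differ, and their common values outside $V$. Only sets containing $i$ and $j$ contribute. As a function of $\mathbf s\in\{-1,1\}^V$, the weight $\nu(\mathbf x)\nu(\mathbf x')$ is a positive constant times

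$$\prod_{g=\{l,l'\}\subseteq V}\Big(\exp(-K_g)+\big(1-\exp(-K_g)\big)\mathbf 1[s_l=s_{l'}]\Big).$$

Expand this product. Each term forces $\mathbf s$ to be constant on certain clusters, so the sum of $s_is_j$ against it is nonnegative.

Keep only the sets $V$ that contain $L$, and the terms that choose the indicator on every edge of $L$. Their total is $\prod_{g\in L}(1-\exp(-K_g))$ times the weight of the pairs for which $\mathbf s$ is a nonzero constant on $L$. That weight is $2\nu(\mathbf x_L\equiv0)\nu(\mathbf x_L\equiv1)$. □

For an edge $g=\{l,l'\}$, define $\omega_g=v_lv_{l'}/(b_g(0,0)b_g(1,1))$.

**Lemma 5** *For every edge $e\notin F$, $\ \Phi(F+e)\ge\Phi(F)$. If $e$ lies on a cycle $C\subseteq F+e$, then for every $g^*\in C$,*

$$\Phi(F+e)\ge\Phi(F)+\omega_{g^*}\,\rho(C).$$

**Proof** Let $e=\{i,j\}$. Let $h$ attain $\Phi(F+e)$, and let $\mu\propto w_{F+e}\exp(h\cdot\xi)$ be the corresponding distribution.

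*Deleting $e$.* Introduce a clone $\hat x$ of $x_i$, and put

$$\nu(\mathbf x,\hat x)=w_F(\mathbf x)\exp(h\cdot\xi)\,\frac{b_e(\hat x,x_j)}{b_j(x_j)},\qquad B(u,u')=\nu(x_i=u,\hat x=u').$$

The matrix $B$ is positive and, by (F1), $TP_2$. It satisfies $\sum_uB(u,u)/b_i(u)=\exp\Phi(F+e)$.

Let $P$ be the coupling of $b_i$ with the same odds ratio as $B$. Then $P/B$ has rank one, so

$$P(u,u')=\frac1c\,B(u,u')\exp\big(\alpha(u)+\beta(u')\big)$$

for some $c>0$ and some $\alpha,\beta$ of $b_i$-mean zero.

Summing over $\hat x$ turns $\exp\beta(\hat x)$ into its conditional expectation given $x_j$ under $b_e$. By Jensen's inequality, the logarithm of this function of $x_j$ has nonnegative $b_j$-mean. Hence $c\ge\sum w_F\exp(h'\cdot\xi)$ for some $h'$, and so $\log c\ge\Phi(F)$.

Write $P(u,u)=b_i(u)^2+\delta$, where $\delta=\det P\ge0$. Jensen's inequality and $\log y\ge1-1/y$ give

$$\begin{aligned}\Phi(F+e)-\log c&\ge\sum_ub_i(u)\log\frac{P(u,u)}{b_i(u)^2}\ \ge\ \sum_u\frac{b_i(u)\,\delta}{P(u,u)}\\&=\frac{\delta\,(v_i+\delta)}{P(0,0)P(1,1)}\ \ge\ \frac{v_i\det B}{B(0,0)B(1,1)}.\end{aligned}$$

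This proves the first assertion.

*Using the cycle.* In the network $\nu$, the cycle $C$ has become a path $L$ from $x_i$ to $\hat x$. We have $\nu(\mathbf x_L\equiv u)/B(u,u)=\mu(\mathbf x_C\equiv u)/b_i(u)$. Lemma 4 therefore gives

$$\Phi(F+e)-\Phi(F)\ge\mu(\mathbf x_C\equiv0)\,\mu(\mathbf x_C\equiv1)\prod_{g\in C}\big(1-\exp(-K_g)\big). \tag{4}$$

For $g\in C$, the marginal $\mu_g$ is the potential on $g$ times a $TP_2$ matrix, by (F1). Its log odds ratio is thus at least $K_g$. Since $\mu_g$ and $b_g$ have the same node marginals, $\mu_g(u,u)\ge b_g(u,u)$.

List the nodes of the path $C-g^*$ as $l_1,\dots,l_n$. Applying (F2) to $\mu$ conditioned on $x_{l_r}=u$ gives

$$\mu(x_{l_{r+1}}=u\mid x_{l_1}=\dots=x_{l_r}=u)\ge\mu(x_{l_{r+1}}=u\mid x_{l_r}=u).$$

Consequently

$$\mu(\mathbf x_C\equiv u)\ge\prod_{g\in C-g^*}b_g(u,u)\Big/\prod_{r=2}^{n-1}b_{l_r}(u).$$

Substitute this into Equation 4 for $u=0$ and $u=1$. By Equation 3, the resulting bound is $\omega_{g^*}\prod_{g\in C}\det b_g\big/\prod_{r=1}^nv_{l_r}=\omega_{g^*}\rho(C)$. □

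**Proof of Theorem 4** Starting from the empty set, add the edges of $C_1$, then the new edges of $C_2$, and so on, and finally all remaining edges. The last new edge of $C_m$ completes that cycle, so Lemma 5 gives

$$\log\frac Z{Z_\beta}\ge\sum_m\rho(C_m)\max_{g\in C_m}\omega_g . \tag{5}$$

For $g=\{i,j\}$, nonnegative correlation gives $b_g(0,1)b_g(1,0)\le v_iv_j$. Hence $\omega_g\ge\exp(-K_g)$, which proves (a).

For (b), divide the cycles into three classes. A cycle is *low* if $p_i\le1/2$ at all its nodes, *high* if $p_i>1/2$ at all its nodes, and *mixed* otherwise.

A mixed cycle has an edge $g=\{i,j\}$ with $p_i\le1/2<p_j$. Since $b_g(1,1)\le p_i$ and $b_g(0,0)\le1-p_j$, we get $\omega_g\ge(1-p_i)p_j\ge1/4$. Equation 5 yields

$$4\log\frac Z{Z_\beta}\ge\sum_{C_m\text{ mixed}}\log\big(1+\rho(C_m)\big). \tag{6}$$

Next, let $F$ be the union of the low cycles. At each of its nodes, for $d\ge1$,

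$$E_{b_i}\,\xi_i^d=v_i^{1-d/2}\big((1-p_i)^{d-1}+(-1)^dp_i^{d-1}\big)\ge0,$$

and the even moments are at least one. For $u\in\mathcal U$, write $u_i=c_i+a_i\xi_i$ with $c_i\ge1$ and $a_i\ge0$, and expand $\sum w_Fu$. Nodes outside $F$ contribute the factors $c_i$, and all remaining terms are nonnegative. Keeping only the terms from subgraphs with all degrees even gives

$$\Psi(F)\ge\sum_{J\subseteq F\text{ even}}\ \prod_{g\in J}t_g\ \ge\prod_{C_m\text{ low}}\big(1+\rho(C_m)\big).$$

For the last step, note that progressive cycles are linearly independent modulo two. Distinct sets of low cycles thus sum to distinct even subgraphs. The weight of each such subgraph is at least the product of the corresponding $\rho(C_m)$, because $0\le t_g\le1$.

By Lemma 3, $Z/Z_\beta\ge\Psi(\mathcal E)\ge\Psi(F)$, and so

$$\log\frac Z{Z_\beta}\ge\sum_{C_m\text{ low}}\log\big(1+\rho(C_m)\big). \tag{7}$$

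Exchanging the states $0$ and $1$ everywhere gives the same bound for the high cycles. Adding it to Equations 6 and 7 proves (b). □

**Proof of Corollary 2** In the tree approximation, $U_e$ and $\hat U_e$ are joined by a Markov chain whose consecutive pairs have marginals $b_g$, for $g$ on the fundamental cycle $C_e$. Their correlation is therefore $\rho=\rho(C_e)$.

Mutual information is at most the $\chi^2$ divergence from independence, which for binary variables is $\rho^2$. Hence $\log(1+\rho)\ge\rho\log2\ge\sqrt{MI_e}\,\log2$. Apply Theorem 4(b), noting that $(\log2)/6>1/9$. □

**Proof of Proposition 2** We specify a network by its beliefs. Take $n$ disjoint triangles with $p_i=\varepsilon$ at every node, and $n$ more with $p_i=1-\varepsilon$. Give all triangle edges a fixed correlation $t\in(0,1)$, and put $r=t^3$.

Mark one node in each triangle. Join every marked node of the first kind to every marked node of the second by an edge of correlation $\varepsilon$. For $\varepsilon<1/2$ all beliefs are positive. The $2n$ triangles are fundamental cycles of a suitable spanning tree.

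Summing out the unmarked nodes of a triangle leaves the weight $b_i(x_i)(1+r\xi_i^2)$ on its marked node. As $\varepsilon\to0$, this tends to $r$ on the rare state and to $1$ on the common state. The factor $1+\varepsilon\xi_i\xi_j$ of a joining edge tends to $0$ when both ends are in their rare states, and to $1$ otherwise. Hence

$$Z/Z_\beta\to2(1+r)^n-1,\qquad\text{while}\qquad\prod_{\text{triangles }C}\big(1+\rho(C)\big)=(1+r)^{2n}.$$

Any exponent greater than $1/2$ therefore fails for large $n$ and small $\varepsilon$. □

## References

Anari, N., 2026. Beyond the Bethe approximation of the permanent. arXiv:2608.28031.

Anari, N., Oveis Gharan, S., 2017. A generalization of permanent inequalities and applications in counting and optimization. In: STOC. pp. 384–396.

Anari, N., Rezaei, A., 2019. A tight analysis of Bethe approximation for permanent. In: FOCS.

Borcea, J., Brändén, P., 2009. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. Inventiones Mathematicae 177, 541–569.

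Brändén, P., 2007. Polynomials with the half-plane property and matroid theory. Advances in Mathematics 216, 302–320.

Chertkov, M., Chernyak, V., 2006. Loop series for discrete statistical models on graphs. Journal of Statistical Mechanics, P06009.

Chertkov, M., Chernyak, V., Maximov, Y., 2018. Gauges, loops, and polynomials for partition functions of graphical models. arXiv:1811.04713.

Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: AAAI. pp. 1107–1114.

Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: UAI. pp. 79–87.

Choi, A., Darwiche, A., ms. An edge deletion semantics for belief propagation. Manuscript, University of California, Los Angeles.

Csikvári, P., 2016. Matchings in vertex-transitive bipartite graphs. Israel Journal of Mathematics 215, 99–134.

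Fortuin, C. M., Kasteleyn, P. W., 1972. On the random-cluster model. I. Physica 57, 536–564.

Fortuin, C. M., Kasteleyn, P. W., Ginibre, J., 1971. Correlation inequalities on some partially ordered sets. Communications in Mathematical Physics 22, 89–103.

Ginibre, J., 1970. General formulation of Griffiths' inequalities. Communications in Mathematical Physics 16, 310–328.

Gurvits, L., 2011. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.

Karlin, S., Rinott, Y., 1980. Classes of orderings of measures and related correlation inequalities. I. Journal of Multivariate Analysis 10, 467–498.

Narang, I., Perkins, W., 2026. Structural corrections to the Bethe approximation of the permanent. arXiv:2608.31061.

Ruozzi, N., 2012. The Bethe partition function of log-supermodular graphical models. In: NIPS. arXiv:1202.6035.

Ruozzi, N., 2017. A lower bound on the partition function of attractive graphical models in the continuous case. In: AISTATS.

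Schrijver, A., 1998. Counting 1-factors in regular bipartite graphs. Journal of Combinatorial Theory, Series B 72, 122–135.

Straszak, D., Vishnoi, N. K., 2017. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581.

Sudderth, E. B., Wainwright, M. J., Willsky, A. S., 2007. Loop series and Bethe variational bounds in attractive graphical models. In: NIPS. pp. 1425–1432.

Wainwright, M. J., Jaakkola, T., Willsky, A. S., 2003. Tree-based reparameterization framework for analysis of sum-product and related algorithms. IEEE Transactions on Information Theory 49 (5), 1120–1146.

Watanabe, Y., Fukumizu, K., 2009. Loop series expansion with propagation diagrams. Journal of Physics A 42, 045001.

Weller, A., Jebara, T., 2014. Clamping variables and approximate inference. In: NIPS.

Yedidia, J., Freeman, W., Weiss, Y., 2005. Constructing free-energy approximations and generalized belief propagation algorithms. IEEE Transactions on Information Theory 51 (7), 2282–2312.
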